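# A Sharp Gene-Flow Threshold for Learning across Evolving Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much migration between populations of common origin is needed for a classifier trained in one of them to work in the others. The populations are large and mate at random, individuals may have two parents, and the inheritance rule is arbitrary but the same everywhere. We prove that the worst-case difference between error rates converges to the advantage in a reconstruction problem on a branching tree. This holds under a nondegeneracy condition on migration, which the island model satisfies, and outside a countable set of migration intensities. For two symmetric populations with any migration probability $0<m<1/2$, in which individuals have two parents with probability $r>0$, the difference vanishes if and only if $(1+r)(1-2m)^2\le1$.

## 1 Introduction

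Genetic data are collected from relatives, and a hypothesis learned in one population often fails in another. Kuželka, Wang and Ramon [2016] proposed to study this without assumptions on the mechanism of inheritance. Their examples are the leaves of a binary tree in which every child is drawn from its parent by an unknown kernel. Their motivating problem involves several labs which culture bacteria from a common stock: hypotheses transfer between labs whose cultures are well mixed, but not to a nearly isolated lab. Their bounds separate these two extremes when ancestry is a tree.

Sex, horizontal gene transfer and competition all let an individual depend on two members of the previous generation. Ancestry is then a pedigree, and differences between populations can reinforce themselves. Can large labs diverge even though they start from the same stock, obey the same rule and exchange a constant fraction of their members in every generation? How much exchange rules this out for every mechanism?

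**Example 1.** *Two labs keep $N$ individuals each. Every individual has two parents, each taken from the other lab with probability $m$. If $m=0.15$, then for every inheritance rule, generation and fixed hypothesis, the expected difference between the two error rates is polynomially small in $N$. If $m=0.14$, a rule which just averages and rounds a trait produces a constant expected difference within $O(\log N)$ generations. The transition is at $m=(2-\sqrt2)/4$.*

We show that the answer is given by a classical question, namely whether the lab of an individual can be inferred from the labs of its remote ancestors in an idealized ancestral tree. For large populations, the error rates of a hypothesis in the different labs are always close to the acceptance probabilities of some test for this problem (Theorem 1).

Our main result is the converse. For nondegenerate migration, every such test is realized by some inheritance rule, up to a relabeling of the labs and an arbitrarily small margin in the migration intensity (Theorem 2). This is so even though the labs start identically and no individual is told where it lives. The same threshold decides whether agnostic learning across labs is possible (Theorem 5).

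The rules in Theorem 2 use long genomes. For short genomes, subexponential times and reversible positive migration matrices, we show that the threshold is instead spectral (Theorem 6). The two thresholds can differ.

## 2 Preliminaries

A *migration matrix* is an irreducible aperiodic stochastic $q\times q$ matrix $M$, $q\ge2$. Its stationary distribution is $\pi$. The *island matrix* with parameter $\theta\in(0,1)$ is $\theta I+(1-\theta)\mathbf 1\mathbf 1^T/q$. For $q=2$ its off-diagonal entries are $m=(1-\theta)/2$, and we speak of *two symmetric labs*.

A partition of $\{1,\dots,q\}$ is *lumpable* if $M$ preserves the space of vectors which are constant on its blocks. We call $M$ *simple* if it is invertible and the only lumpable partitions invariant under all permutations preserving $M$ are the two trivial ones. Island matrices, invertible $2\times2$ migration matrices and Lebesgue-almost all migration matrices are simple.

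Fix $r\in(0,1]$ and let $b=1+r$. The *ancestral tree* is a random rooted tree in which each node independently has two *parents* with probability $r$ and one otherwise. Parents lie one level further from the root. Every node has a *lab*, and each parent of a node in lab $i$ is independently in lab $j$ with probability $M_{ij}$. Let $O_D$ consist of the shape of the tree up to depth $D$ and the labs at depth $D$. Writing $\mathbf E_i$ for expectation with the root in lab $i$, define

$$\mathcal R_D(M)=\{(\mathbf E_if(O_D))_{i\le q}: 0\le f\le1\},\qquad \mathcal R(M)=\bigcap_D\mathcal R_D(M).$$

The sets $\mathcal R_D$ are compact and convex. They decrease, because $O_{D+1}$ can be simulated from $O_D$. Let $\Delta_D(M)$ and $\Delta(M)$ be the largest values of $z_i-z_j$ over all $i,j$ and all $z$ in $\mathcal R_D(M)$ and $\mathcal R(M)$, respectively. Then $\Delta_D\downarrow\Delta$. The *reconstruction problem* is called solvable if $\Delta(M)>0$.

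More intense migration is described by $M_\varepsilon=(1-\varepsilon)M+\varepsilon\mathbf 1\pi$ for $0<\varepsilon<1$. The observation $O_D$ for $M_\varepsilon$ can be simulated from that for $M$: mark each edge with probability $\varepsilon$ and redraw the labs beyond the marks. As $(M_\varepsilon)_{\varepsilon'}=M_{\varepsilon+\varepsilon'-\varepsilon\varepsilon'}$, the set $\mathcal R(M_\varepsilon)$ decreases in $\varepsilon$.

We call $M$ *regular* if $\mathcal R(M_\varepsilon)\to\mathcal R(M)$ in Hausdorff distance as $\varepsilon\downarrow0$. For every $M$, all but countably many of the matrices $M_\varepsilon$ are regular, since the support function of $\mathcal R(M_\varepsilon)$ in each rational direction is monotone in $\varepsilon$.

## 3 Evolutionary Pedigree Model

There are $q$ labs, each with $N$ individuals per generation. Each individual of generation $t\ge1$ independently has two parents with probability $r$ and one otherwise. For an individual in lab $i$, each parent is chosen independently by picking lab $j$ with probability $M_{ij}$ and then a uniform member of that lab in generation $t-1$.

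An *inheritance rule* consists of a countable set of *types* for each generation, a distribution $p_0$, and kernels $p_t(\cdot|x')$ and $p_t(\cdot|x',x'')$. The founders in all labs have independent types drawn from $p_0$. Every later individual draws its type from the kernel applied to the types of its parents. The rule does not depend on the lab. Its dependence on $t$ is only a convenience, since a type can contain a counter.

**Example 2.** *Taking each gene from a random parent models recombination. Copying the first parent except for one gene models horizontal transfer. Copying the fitter parent models selection. Any of these may be followed by arbitrary mutation.*

**Learning in the evolutionary pedigree model.** Each type determines a feature vector and a label in $\{0,1\}$, and we regard this assignment as part of the rule. Given the earlier generations, the types in lab $i$ at generation $t$ are iid from a random distribution $P_{t,i}$. For a hypothesis $h$, let $err_i(h)$ be the $P_{t,i}$-probability of the types which $h$ misclassifies, and let $err(h)=(err_i(h))_{i\le q}$. The *worst-case gap* is

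$$\Gamma_N=\sup\ \mathbf E\max_{i,j}|err_i(h)-err_j(h)|,$$

where the supremum is over all rules, generations and fixed hypotheses. All three may depend on $N$, while $M$ and $r$ are fixed.

## 4 Upper Bounds

The following bound is uniform in the rule and in time.

**Theorem 1.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. For every migration matrix, rule, generation and $D\ge1$,*

$$\mathbf E\sup_{h\in\mathcal H}\ \min_{z\in\mathcal R_D(M)}\|err(h)-z\|_\infty\le Cq\left(\frac{dDb^{2D}}{N}\right)^{1/3},$$

*where $C$ is an absolute constant.*

**Example 3.** *For two symmetric labs, $\Delta_D\le(b\theta^2)^{D/2}$ (Lemma 12). Suppose $b\theta^2<1$ and take $D\approx\frac14\log_b(N/d)$. Then $\mathbf E\sup_h|err_1(h)-err_2(h)|=O((d/N)^\gamma)$ for some $\gamma=\gamma(r,m)>0$.*

## 5 Lower Bounds

Theorem 1 treats the rule as if it knew the labs of remote ancestors, which it does not. Nevertheless, the bound is asymptotically attained.

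**Theorem 2.** *Let $M$ be simple, $0<\varepsilon<1$, $z\in\mathcal R(M_\varepsilon)$ and $\delta>0$. For all sufficiently large $N$ there are a rule with finitely many types, a generation $t=O(N\log N)$ and a fixed hypothesis $h$ such that, with probability at least $1-\delta$, some permutation $\sigma$ of the labs satisfies*

$$|err_i(h)-z_{\sigma(i)}|\le\delta\quad\text{for all }i.$$

The proof must maintain a difference between the labs against sampling noise, and it must create that difference in the first place. To maintain it, each individual uses almost all of its recent ancestors to estimate the type frequencies. It then infers its lab from the few remaining ones, so few that the estimation error does not matter. To create it, the genome carries many loci with random initial values. A locus dies out unless it shows the correlations expected from differentiated labs, and the hypothesis reads the first surviving locus.

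**Corollary 3.** *If $M$ is simple, then*

$$\sup_{\varepsilon}\Delta(M_\varepsilon)\le\liminf_N\Gamma_N\le\limsup_N\Gamma_N\le\Delta(M).$$

*If $M$ is also regular, then $\Gamma_N\to\Delta(M)$. For two symmetric labs and every $m\in(0,1/2)$, we have $\Gamma_N\to0$ if and only if $(1+r)(1-2m)^2\le1$.*

For small $r$ the threshold is $m\approx r/4$. We can also compute, in this model, the failure probability studied in [Kuželka *et al.*, 2016].

**Corollary 4.** *Take two symmetric labs, with $n$ training examples from the first and $n'$ testing examples from the second. Let $B(\alpha,\beta)=(1-\alpha)^n\Pr[\mathrm{Bin}(n',\beta)\ge k]$. For all but countably many $m$, the worst-case probability that a fixed hypothesis makes no training error and at least $k$ test errors converges, as $N\to\infty$, to*

$$\max_{z\in\mathcal R(M)}\tfrac12\big(B(z_1,z_2)+B(z_2,z_1)\big).$$

## 6 Bounds on Expected Error

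For two symmetric labs we always have $P_{t,2}\le m^{-2}P_{t,1}$, so in the realizable case weak migration costs at most a constant factor in the error. In the agnostic case it can make learning impossible.

Let $\mathcal S_i$ be the examples given by $n\le N$ individuals of lab $i$. Define the minimax excess error

$$\mathcal E_{N,n}=\max_{i,j}\ \inf_L\ \sup_{\text{rule},\,t}\ \mathbf E\Big[err_j(L(\mathcal S_i))-\inf_{h\in\mathcal H}err_j(h)\Big],$$

where $L$ ranges over all learning algorithms, including improper and randomized ones.

**Theorem 5.** *Let $\mathcal H$ have VC dimension $1\le d<\infty$. For every migration matrix and $D\ge1$, empirical risk minimization gives*

$$\mathcal E_{N,n}\le2\Delta_D(M)+Cq\,(dDb^{2D}/N)^{1/3}+C\sqrt{d/n}.$$

*If $M$ is simple, then for every $0<\varepsilon<1$,*

$$\liminf_N\ \min_{n\le N}\mathcal E_{N,n}\ge\frac{\Delta(M_\varepsilon)}{4q^2}.$$

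Thus, for simple regular $M$, the excess error vanishes as $n,N\to\infty$ exactly when reconstruction is unsolvable. Otherwise even labeling the whole training lab does not suffice.

## 7 Bounds for Short Genomes

The types in Theorem 2 can be encoded with polynomially many bits in $N$ (see the end of its proof). With few types, a different threshold applies.

**Theorem 6.** *Let $M$ be reversible with positive entries, and let $\lambda$ be the largest modulus of its eigenvalues other than 1. There are $c,C>0$, depending only on $M$ and $r$, such that the following hold.*

*(a) If $b\lambda^2<1$, every rule with at most $S$ types per generation satisfies, at every generation $t$,*

$$\mathbf E\max_{i,j}\sup_h|err_i(h)-err_j(h)|\le C\big(\sqrt{S/N}+te^{-cN}\big),$$

*where the supremum is over all hypotheses.*

*(b) If $b\lambda^2>1$, then for all large $N$ there are a rule with at most $CN^{2/3}$ types per generation, a generation $t\le C\log N$ and a fixed $h$ with $\mathbf E\max_{i,j}|err_i(h)-err_j(h)|\ge c$.*

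**Example 4.** *Take $r=1$ and the island matrix with $\theta=0.6$, so that $b\lambda^2=0.72$. Reconstruction on the binary tree is solvable for every island parameter above $1/2$ once $q$ is large enough [Mossel, 2001]. Apply this to the parameter $0.55$. For large $q$, some rule then defeats every learner within $O(N\log N)$ generations, although no rule with $o(N)$ types separates the labs in polynomial time.*

## 8 Related Work

The idea of leaving inheritance arbitrary, and the problem of the labs, come from [Kuželka *et al.*, 2016]. Other work on dependent examples restricts the process, for instance to a random walk [Aldous and Vazirani, 1990] or to weak interactions [Dagan *et al.*, 2019]. Domain adaptation bounds take a discrepancy between the two distributions as an input [Ben-David *et al.*, 2010]. We determine its worst case from gene flow. Migration has a large literature in population genetics, mostly for specified genetic mechanisms [Wright, 1931; Nagylaki, 1980; Bürger, 2013]. The representation of selection by two potential parents is due to Krone and Neuhauser [1997].

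The condition $b\lambda^2>1$ goes back to Kesten and Stigum [1966b]. It is the reconstruction threshold for symmetric binary channels [Bleher *et al.*, 1995; Evans *et al.*, 2000], but not in general [Mossel, 2001]. Theorem 1 follows the idea by which Mossel *et al.* [2015] derive impossibility of community detection from non-reconstruction. The closest probabilistic model that we know is broadcasting on random layered graphs [Makur *et al.*, 2020], which asks whether one population can remember a bit it was given. Here the populations must create a difference themselves.

Theorem 6(a) adapts the contraction argument of Janson and Mossel [2004] to finite populations. Theorem 6(b) resembles community detection by averaging [Becchetti *et al.*, 2017]. The proof of Theorem 2 uses the fixed point of belief propagation [Mézard and Montanari, 2006], identification of hidden states from triples [Harshman, 1970; Chang, 1996], and a counting argument in the spirit of the halving algorithm [Littlestone, 1988]. On trees, reconstruction with finite messages was studied by Jain *et al.* [2019], and reconstruction with estimated parameters by Mossel *et al.* [2013].

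## 9 Conclusions

For simple regular migration matrices and large populations, we determined the worst-case gap between the error rates of a hypothesis in different labs. Generalization under every inheritance rule is guaranteed exactly when the labs of remote ancestors reveal nothing about the lab of an individual in the ancestral tree. We have not treated non-simple matrices, determined the limit at irregular ones, or optimized the rate in $N$. Between the spectral and the reconstruction threshold, the genome length needed to separate the labs in polynomial time lies between logarithmic and polynomial in $N$ (for simple, reversible, positive $M$). Its order remains open.

## A Proofs of Theorems

A *profile* $P=(P_1,\dots,P_q)$ is a tuple of distributions on a common set, viewed as the rows of a matrix. We write $\|\cdot\|$ for the $\ell_1$ norm, maximized over rows in the case of profiles, and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. Constants may depend on objects fixed earlier in a proof, but never on $N$. We use the standard bound $C\sqrt{d/n}$ on the expected uniform deviation of $n$ iid examples over a class of VC dimension $d$ [Devroye and Lugosi, 2001].

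The number $Z_s$ of nodes at depth $s$ of the ancestral tree has mean $b^s$ and variance $(1-r)b^{s-1}(b^s-1)\le b^{2s}$.

Condition on the generations up to $t-D$. To generate an *ideal individual* of lab $i$, draw an ancestral tree of depth $D$ with root in lab $i$. Let each leaf be an independent uniform member of its lab in generation $t-D$, and apply the rule from the leaves to the root.

**Lemma 7.** *Any $n$ distinct individuals of generation $t$ can be coupled with independent ideal individuals of the same labs so that each has the same ancestry and type as its copy, outside an exceptional event of probability at most $2nDb^{2D}/N$. Given these events and the shapes and labs of all the ancestries, each real or ideal ancestor at depth $D$ is uniform in its lab.*

*Proof.* Give every non-root node of the $n$ trees an independent uniform index in $\{1,\dots,N\}$. A node's depth, lab and index name a real individual, and the roots name the given individuals. Let each individual named at a depth below $D$ copy the random choices (parents and kernel randomness) of the first node naming it. Given its lab, the choices of a node are independent of all names up to its depth, so the real process has the correct law.

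The exceptional event for a tree is that one of its nodes at a depth below $D$ shares its name with another node of the forest. Its probability is at most $\sum_{1\le s<D}(\mathbf EZ_s^2+(n-1)b^{2s})/N$. It does not involve the indices at depth $D$. □

*Proof of Theorem 1.* We may assume $t\ge D$, by inserting generations with a single dummy type before the founders. Let $\tilde P_i$ be the law of an ideal individual of lab $i$. Given $O_D$, the law of its type does not depend on $i$. Hence $(\tilde P_i(A))_i\in\mathcal R_D(M)$ for every set $A$ of types.

The sets $A_h$ of types misclassified by $h\in\mathcal H$ have VC dimension at most $d$. Compare $P_{t,i}$ with $n$ real individuals, these with their ideal copies, and the copies with $\tilde P_i$. With $K=Db^{2D}$ this gives

$$\mathbf E\sup_h|P_{t,i}(A_h)-\tilde P_i(A_h)|\le C\sqrt{d/n}+2nK/N.$$

The theorem is trivial if $dK>N$. Otherwise take $n=\lceil d^{1/3}(N/K)^{2/3}\rceil\le N$ and sum over $i$. □

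We now prepare the proof of Theorem 2. If $\Delta(M_\varepsilon)=0$, then $z$ has equal coordinates and iid labels suffice. So assume $\Delta(M_\varepsilon)>0$.

Consider the ancestral tree for $M_\varepsilon$ with the root's lab drawn from $\pi$, and let $Y^D_i=\Pr[\text{root in }i\mid O_D]/\pi_i$. Conditioning also on the rest of the shape and on all deeper labs changes nothing. So $Y^D$ is a reverse martingale, and it converges almost surely to some $Y$ in $\mathcal Y=\{y\ge0:\pi y=1\}$. Let $\mu$ be the law of $Y$. Its law given that the root is in lab $i$ is $\mu_i(dy)=y_i\mu(dy)$.

Define $BP(y')=M_\varepsilon y'$, and let $BP(y',y'')$ be the coordinatewise product of $M_\varepsilon y'$ and $M_\varepsilon y''$, rescaled to lie in $\mathcal Y$. These maps are continuous because $M_\varepsilon y\ge\varepsilon\mathbf 1$. By Bayes' rule and passage to the limit, $Y$ is obtained by applying $BP$ to the corresponding vectors of the root's parents. Consequently:

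$(*)$ If two inputs (with probability $r$) or one input (otherwise) are drawn independently from $\sum_j(M_\varepsilon)_{ij}\mu_j$, then the output of $BP$ has law $\mu_i$.

The support function of $\mathcal R_D(M_\varepsilon)$ in direction $a$ is $\mathbf E(a\cdot Y^D)_+$, which tends to $\mathbf E(a\cdot Y)_+$. Therefore $\mathcal R(M_\varepsilon)$ is the closure of the convex set $\{(\int f\,d\mu_i)_i:0\le f\le1\}$.

**Lemma 8.** *The matrix $A=\int yy^T\mu(dy)$ is invertible.*

*Proof.* Let $W$ be the linear span of the support of $\mu$. It contains $\mathbf EY=\mathbf 1$. The vectors of two parents have joint density at least $\varepsilon^2$ with respect to $\mu\otimes\mu$. As $r>0$, it follows that $BP(y',y'')$ is in the support whenever $y',y''$ are. By bilinearity, the coordinatewise product $(M_\varepsilon y')(M_\varepsilon y'')$ lies in $W$ for all $y',y''\in W$.

Taking $y''=\mathbf 1$ gives $M_\varepsilon W\subseteq W$, with equality because $M_\varepsilon$ is invertible. So $W$ is closed under products, and hence consists of all vectors constant on the blocks of some partition. This partition is lumpable for $M$ and invariant under its symmetries. It has more than one block, since $\Delta(M_\varepsilon)>0$. As $M$ is simple, $W=\mathbb R^q$. □

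Next we replace the vectors by finitely many symbols. An extra symbol $\dagger$ means *dead*, and all others are *alive*. Put $\nu_i=(1-\varepsilon)\mu_i+\varepsilon\mu$, so that $\sum_jM_{ij}\nu_j=\sum_j(M_\varepsilon)_{ij}\mu_j$.

**Lemma 9.** *There is a map $Q$ from $\mathcal Y$ to a finite set $\Sigma$ such that the profile $P^*_i(x)=\mu_i(Q=x)$ on $\Sigma\cup\{\dagger\}$ has rank $q$ and the following property. For every profile $P$ close enough to $P^*$ there is a kernel $G_P$ from $\Sigma\cup\{\dagger\}$ to $\mathcal Y$ such that, for all profiles $P'$ and all $i$,*

$$\chi^2(P'_iG_P\,\|\,\nu_i)\le C\|P'-P\|^2.$$

*In particular, $P_iG_P=\nu_i$.*

*Proof.* Partition $\mathcal Y$, up to a $\mu$-null set, into finitely many cells $x\in\Sigma$ of diameter at most $\gamma$ and mass $w_x>0$. Let $Q(y)$ be the cell of $y$. Let $U$ be the matrix whose row $x$ is the $\mu$-average of $y^T$ over that cell, with a zero row for $\dagger$. Then $P^*_i(x)=w_xU_{xi}$ and $P^*U=A+O(\gamma)$. For small $\gamma$ and $P$ near $P^*$, the matrix $R=U(PU)^{-1}$ exists by Lemma 8. It satisfies $PR=I$, and its entries are bounded independently of $\gamma$.

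Define probability densities with respect to $\mu$ by $g_0(x,y)=(1-\varepsilon)\mathbf 1(Q(y)=x)/w_x+\varepsilon$ and $g_0(\dagger,y)=1$. The functions

$$e_i(y)=(1-\varepsilon)y_i+\varepsilon-\sum_xP_i(x)g_0(x,y)$$

have integral zero. They satisfy $|e_i|\le2\gamma$ almost everywhere when $P$ is close enough to $P^*$. So, for small $\gamma$, the functions $g(x,y)=g_0(x,y)+\sum_iR_{xi}e_i(y)$ are bounded probability densities. They define $G_P$.

Since $PR=I$, the density of $P_iG_P$ is $(1-\varepsilon)y_i+\varepsilon$. This is the density of $\nu_i$, and it is at least $\varepsilon$. The density of $P'_iG_P$ differs from it by at most $C\|P'-P\|$. □

From now on, labs in ancestral trees follow $M$. A *fork* is a node with two parents, the first of which has two parents. Its *triple* lists the symbols of these two grandparents and of the first parent of its second parent. Suppose that the fork's lab has law $w$ and that its grandparents draw their symbols from the profile $P$. Then the triple has law

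$$\tau(P,w)=\sum_jF_j\otimes F_j\otimes F'_j,\qquad F=MP,\quad F'=M^T\mathrm{diag}(w)M^2P.$$

Let $\tau^*=\tau(P^*,\pi)$.

**Lemma 10.** *(i) On some closed neighborhood $\mathcal N$ of $(P^*,\pi)$ we have $\|P-P'\|\le C\|\tau(P,w)-\tau(P',w')\|$.*

*(ii) For every $\delta>0$ there is $\eta>0$ such that $\|\tau(P,\pi)-\tau^*\|\le3\eta$ implies that $MP$ is within $\delta$ of a row permutation of $MP^*$.*

*Proof.* At $(P^*,\pi)$ both $F$ and $F'$ have rank $q$.

(i) Regard $\tau$ as a function of $(F,F')$, with the rows of $F$ summing to one. Suppose that its derivative at this point vanishes in direction $(\dot F,\dot F')$:

$$\sum_l(\dot F_l\otimes F_l+F_l\otimes\dot F_l)\otimes F'_l+F_l\otimes F_l\otimes\dot F'_l=0.$$

Fix $j$. Apply to the first factor a vector $f$ with $F_lf=\mathbf 1(l=j)$, and to the second any $g$ with $F_jg=0$. This leaves $\sum_{l\ne j}(\dot F_lf)(F_lg)F'_l+(\dot F_jg)F'_j=0$, so $\dot F_jg=0$. Thus $\dot F_j$ is a multiple of $F_j$. Its entries sum to zero, so it vanishes. Then $\dot F'=0$ as well. A smooth map with injective derivative is locally bi-Lipschitz, and $P=M^{-1}F$.

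(ii) By compactness it suffices to treat $\tau(P,\pi)=\tau^*$. Write $F^*=MP^*$. Applying suitable vectors to the third factor shows that each $F^*_j\otimes F^*_j$ is a linear combination of the $F_l\otimes F_l$. Hence the rows of $F$ span those of $F^*$, and so they are independent. The rank of such a combination is therefore its number of nonzero coefficients. So each $F_j^*$ is proportional, and hence equal, to a row of $F$. □

Shrink $\mathcal N$ so that $G_P$ is defined on it. Let $\Psi$ be a randomized map which takes the shape of a tree of depth $D$, with symbols at its leaves, and returns a symbol. Write $\Phi(P)_i$ for the law of its output on an ancestral tree with root in lab $i$ whose leaves draw their symbols from $P$. Call $P$ *bad* if $\|\tau(P,\pi)-\tau^*\|>3\eta$.

**Lemma 11.** *For all $\eta,a>0$ there are $\rho\in(0,1/4]$, $D$ and $\Psi$ such that:*

1. *if $\|P-P^*\|\le\rho$, then $\|\Phi(P)-P^*\|\le\rho/2$;*
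2. *if $P$ is bad, then $\Phi(P)_i(\dagger)\ge1-a$ for all $i$;*
3. *$\Psi$ returns $\dagger$ unless there are at least four leaves and at least half of the leaves are alive.*

*Proof.* The map $\Psi$ cuts every edge not incident to a leaf independently with probability $\varepsilon$. Call the component of the root the *kept tree*. Let $\hat\tau$ be the empirical law of the triples of the forks at depth $D-2$ outside the kept tree. Return $\dagger$ if there is no such fork, if $\|\hat\tau-\tau^*\|>2\eta$, or if item 3 requires it.

Otherwise let $(\hat P,\hat w)$ minimize $\|\tau(\cdot,\cdot)-\hat\tau\|$ over $\mathcal N$. Apply $G_{\hat P}$ independently to the symbols of the kept leaves. Replace each parent cut off from the kept tree by an independent sample from $\mu$. Apply $BP$ recursively, and return $Q$ of the vector at the root.

We let $D\to\infty$. All estimates below are uniform in $P$ and in the root's lab. The lab counts in the ancestral tree form a multitype branching process with primitive mean matrix $bM$, bounded offspring and no extinction. By the theorem of Kesten and Stigum [1966a], the counts at depth $s$ divided by $b^s$ converge almost surely to a positive random multiple of $\pi$. Each node is a fork with probability $r^2$, regardless of its lab. The expected numbers of kept nodes at depths $D-2$ and $D$ are $O(b^D(1-\varepsilon)^D)$.

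It follows that the number of forks used is of order $b^D$ in probability, and that their lab proportions $w$ tend to $\pi$ in probability. Given the shape, the cuts and the labs at depth $D-2$, their triples are independent. Hence

$$\|\hat\tau-\tau(P,w)\|=O(b^{-D/2})\quad\text{in probability.}$$

This gives item 2 for large $D$.

Choose $\rho\le1/4$, independently of $D$, so that $\|P-P^*\|\le\rho$ implies both $\|\tau(P,\pi)-\tau^*\|\le\eta$ and $(P,w)\in\mathcal N$ for all $w$ near $\pi$. For such $P$ the probability of returning $\dagger$ tends to zero. Lemma 10(i) gives $\|\hat P-P\|=O(b^{-D/2})$ in probability.

Now condition on the shape, the cuts, all labs, and the symbols outside the kept tree. This determines $\hat P$, while the symbols of the $Z'$ kept leaves are still independent draws from $P$. By Lemma 9 and subadditivity of the squared Hellinger distance, their images under $G_{\hat P}$ are jointly within total variation

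$$C\sqrt{Z'}\,\|\hat P-P\|$$

of independent draws from the measures $\nu_j$ of their labs. This quantity is $O((1-\varepsilon)^{D/2})$ in probability.

Suppose finally that the leaves do carry draws from the $\nu_j$. A node of lab $i$ at depth $D-1$ then receives independent inputs of law $\sum_jM_{ij}\nu_j$, so its output has law $\mu_i$ by $(*)$. By induction, a node of lab $i$ at a smaller depth receives independent inputs of law $(1-\varepsilon)\sum_jM_{ij}\mu_j+\varepsilon\mu$, and $(*)$ applies again. So $\Phi(P)\to P^*$ uniformly, which gives item 1. □

*Proof of Theorem 2.* We prove the statement with $5\delta$ in place of $\delta$. Take $\eta$ from Lemma 10(ii). Put $\alpha^*=1/(24q)$ and apply Lemma 11 with $a=\alpha^*/(20q)$.

*One locus.* Divide time into blocks of $D$ generations. Within a block, each individual records its ancestry back to the start of the block, unfolded into a tree with the ancestors' symbols at the leaves. At the end of the block it applies $\Psi$. Let $P^s$ be the empirical profile of the symbols after $s$ blocks.

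The number of types is bounded independently of $N$, and the expected frequencies in a generation are Lipschitz functions of the previous frequencies. Applying Hoeffding's inequality $D$ times gives, for every fixed $\kappa>0$,

$$\Pr[\|P^{s+1}-\Phi(P^s)\|>\kappa\mid\text{past}]\le Ce^{-cN}.\tag{1}$$

By item 1, a locus starting within $\rho$ of $P^*$ stays there for $N^2$ blocks with probability $1-o(1)$.

Call the locus *extinct* if all symbols are dead. By item 3 this is permanent. We claim that a locus with a bad profile is extinct $\ell=\lceil\log_2N\rceil+1$ blocks later with probability at least $1/2$.

Let $\alpha_s=\sum_i(1-P^s_i(\dagger))$, and consider an individual at the end of the next block. Condition on the shape of its unfolded ancestry, on the labs of the leaves, and on which leaves coincide. By symmetry, distinct leaves are then sampled uniformly without replacement from their labs.

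If there are $n\ge4$ leaves, all distinct, the expected number of ordered live pairs is at most $n(n-1)\alpha_s^2$. A live output needs at least $\frac n2(\frac n2-1)$ such pairs, so it has probability at most $6\alpha_s^2$. Some leaves coincide with probability at most $C/N$, and in that case Markov's inequality bounds the probability of a live output by $2\alpha_s$. Hence, for $\alpha_s\le\alpha^*$ and large $N$,

$$\mathbf E[\alpha_{s+1}\mid\text{past}]\le q(6\alpha_s^2+C\alpha_s/N)\le\alpha_s/2.$$

If $P^s$ is bad, then item 2 and (1) give $\alpha_{s+1}\le\alpha^*/10$ with probability $1-o(1)$. From there, $2^u\alpha_{s+1+u}$ is a supermartingale until $\alpha$ exceeds $\alpha^*$. That happens with probability at most $1/10$. The probability that it does not happen and $\alpha_{s+\ell}\ge1/N$ is at most $\alpha^*/10$. This proves the claim.

*Many loci.* Run $J=N|\Sigma|^{qN}$ loci on the same pedigree, with independent randomness in $\Psi$ and with independent uniform symbols from $\Sigma$ in the founders. Fix an assignment of symbols to the founders whose profile is within $\rho$ of $P^*$. With probability at least $1-e^{-N}$, some locus starts with this assignment.

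Let $\mathcal L_u$ be the set of loci which are not extinct after $u\ell$ blocks, and let $T=\lceil\delta^{-1}\ln J\rceil=O(N)$. By the above, the event $\mathcal A=\{\mathcal L_T\ne\emptyset\}$ has probability $1-o(1)$. The loci are exchangeable, so

$$\sum_{u<T}\Pr[\mathcal A,\ \min\mathcal L_u\notin\mathcal L_{u+1}]=\mathbf E\Big[\mathbf 1_{\mathcal A}\sum_{u<T}\Big(1-\frac{|\mathcal L_{u+1}|}{|\mathcal L_u|}\Big)\Big]\le\ln J,$$

where we used $1-x\le\ln(1/x)$. Fix a $u$ whose term is at most $\delta$, and call $\min\mathcal L_u$ the *leading locus*. It is determined by the first $u\ell$ blocks, so the claim applies to it. Its profile at that time is therefore bad with probability at most $2\delta+o(1)$. With probability at least $1-3\delta$, the leading locus exists and its profile $P$ is not bad. Lemma 10(ii) then gives a permutation $\sigma$ with $\|(MP)_i-(MP^*)_{\sigma(i)}\|\le\delta$ for all $i$.

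*The last generation.* After $u\ell$ blocks, let each individual display its first live symbol, or $\dagger$ if it has none. All loci before the leading one are extinct, and $MP^*$ gives no mass to $\dagger$. So a random parent chosen for lab $i$ displays its symbol at the leading locus with probability at least $1-\delta$. The displayed symbol is thus within total variation $2\delta$ of $(MP^*)_{\sigma(i)}$.

Choose $0\le f\le1$ with $|\int f\,d\mu_i-z_i|\le\delta$ for all $i$. An individual of generation $t=u\ell D+1$ applies $G_{P^*}$ to the symbols displayed by its parents, combines the results by $BP$ into a vector $y$, and takes label 1 with probability $f(y)$. By Lemma 9 and $(*)$, the probability of label 1 in lab $i$ is within $5\delta$ of $z_{\sigma(i)}$. Take $h\equiv0$. □

To shorten the types, let every individual before generation $t$ draw a name from $\{1,\dots,N^5\}$ and store only its pedigree with these names. This takes polynomially many bits. Its original type is recomputed using a table which assigns random seeds to names. All names differ with probability $1-o(1)$, so by averaging some fixed table loses only $o(1)$ in the success probability.

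The next lemma is a version of known results [Bleher *et al.*, 1995; Evans *et al.*, 2000]. We include a proof to cover equality for our random tree.

**Lemma 12.** *For two symmetric labs, $\Delta_D\le(b\theta^2)^{D/2}$, and $\Delta>0$ if and only if $b\theta^2>1$.*

*Proof.* Encode the labs as $\pm1$. Let $X_D$ be the posterior mean of the root's lab given $O_D$, and let $x_D=\mathbf EX_D^2$. Then $\Delta_D=\mathbf E|X_D|$ lies between $x_D$ and $\sqrt{x_D}$. The sequence $x_D$ is positive and nonincreasing, with $x_0=1$.

With one parent, the posterior mean $u$ at the next depth is distributed as $\theta X_D$. With two it is $(u+v)/(1+uv)$, where $(u,v)$ has density $1+uv$ with respect to two independent copies of $\theta X_D$. Averaging $(u+v)^2/(1+uv)$ over the sign of $v$ gives $(u^2+v^2-2u^2v^2)/(1-u^2v^2)$. This lies between $u^2+v^2-2u^2v^2$ and $u^2+v^2-u^2v^2$. Hence

$$b\theta^2x_D-2r\theta^4x_D^2\le x_{D+1}\le b\theta^2x_D-r\theta^4x_D^2.$$

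The right inequality gives the stated bound, and also $x_D\to0$ if $b\theta^2\le1$. The left one and $x_{D+1}\le x_D$ give $x_D\ge(b\theta^2-1)/(2r\theta^4)$. □

*Proof of Corollaries 3 and 4.* For the inequalities in Corollary 3, let $N\to\infty$ and then $D\to\infty$ in Theorem 1, and let $\delta\to0$ in Theorem 2. The two-lab statement follows from Lemma 12, since $M_\varepsilon$ has parameter $(1-\varepsilon)\theta$.

The probability in Corollary 4 is $\mathbf EB(err_1(h),err_2(h))$. The process is invariant in law under swapping the labs, so $B$ may be replaced by its symmetrization, which is continuous. Theorems 1 and 2 then give the limit for every regular $M$. □

*Proof of Theorem 5.* The excess error of empirical risk minimization is at most twice the largest difference between $err_j(h)$ and the training error of $h$. Theorem 1 gives the upper bound.

For the lower bound, take $z\in\mathcal R(M_\varepsilon)$ with $z_{l'}-z_l=\Delta'=\Delta(M_\varepsilon)$, where we may assume $\Delta'>0$. The rule of Theorem 2 gives each final individual a bit $\xi$, with conditional mean $e_i$ in lab $i$. For some pair $(i,j)$, the event that $|e_i-z_l|\le\delta$ and $|e_j-z_{l'}|\le\delta$ has probability at least $(1-\delta)/q^2$.

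Modify the last generation. Give everyone the same feature vector, one on which $\mathcal H$ takes both values, and give label 1 with probability $\frac12+u+s(\xi-z_l)/3$. Choose the parameters $s\in\{\pm1\}$ and $u\in[-\sqrt\delta,\sqrt\delta]$ of this rule uniformly at random.

Condition on a history in the above event. The training labels are iid with mean $\frac12+u+s(e_i-z_l)/3$. The laws of this mean for $s=\pm1$ are within total variation $\sqrt\delta/3$. So, for any $n$, the learner misses $s$ with probability at least $\frac12-\sqrt\delta/6$. In lab $j$ the majority label is determined by $s$, and predicting the other label costs at least $2((\Delta'-\delta)/3-\sqrt\delta)$. The product of the three bounds tends to $\Delta'/(3q^2)$ as $\delta\to0$. □

*Proof of Theorem 6(a).* For a profile $P$ let $\bar P=\sum_i\pi_iP_i$ and $I(P)=\sum_i\pi_i\chi^2(P_i\|\bar P)$. Thus $I(P)=\mathbf E\|u(x)\|_\pi^2$, where $x\sim\bar P$ and $u_i(x)=P_i(x)/\bar P(x)-1$.

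The profile $F=MP$ has the same average $\bar P$ and the vectors $v=Mu$. By reversibility, $I(F)\le\lambda^2I(P)$. Moreover, $v$ has mean zero and lies in the compact convex set where $\pi v=0$ and $1+v_i\ge\min_{j,l}M_{jl}$. The profile $(F_i\otimes F_i)_i$ has $I=\mathbf E\varphi(v,v')$, where $v'$ is an independent copy of $v$ and

$$\varphi(v,v')=\frac{\mathrm{Var}_\pi((1+v)(1+v'))}{\mathbf E_\pi((1+v)(1+v'))}.$$

This function is smooth on the relevant set, and $\varphi(v,0)=\varphi(0,v)=\|v\|_\pi^2$. Apply Taylor's formula with second-order remainder in each variable. The linear terms have mean zero, so $\mathbf E\varphi(v,v')\le2I(F)+CI(F)^2$.

Let $\hat P_t$ be the empirical profile of generation $t$. Kernels do not increase $I$, and therefore

$$I(P_{t+1})\le b\lambda^2I(\hat P_t)+CI(\hat P_t)^2.$$

Write $s_t=I(P_t)^{1/2}$, so that $s_0=0$. There are $\beta<1$ and $s^*>0$ such that $s_{t+1}\le\beta I(\hat P_t)^{1/2}$ whenever $I(\hat P_t)^{1/2}\le s^*$.

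As a function of $(\sqrt{P_i(x)})_i$, the vector $((P_i(x)-\bar P(x))/\sqrt{\bar P(x)})_i$ is homogeneous of degree one and smooth away from zero. It is therefore Lipschitz, which gives

$$I(\hat P_t)^{1/2}\le s_t+C\xi_t,\qquad\xi_t^2=\sum_{i,x}\Big(\sqrt{\hat P_{t,i}(x)}-\sqrt{P_{t,i}(x)}\Big)^2.$$

Bounding each term by $(\hat P_{t,i}(x)-P_{t,i}(x))^2/P_{t,i}(x)$ gives $\mathbf E\xi_t^2\le qS/N$. Also $\xi_t^2\le\sum_i\|\hat P_{t,i}-P_{t,i}\|$, whose conditional mean is at most $q\sqrt{S/N}$.

We may assume that $S/N$ is below a small constant. McDiarmid's inequality then gives $C\xi_u\le(1-\beta)s^*$ for all $u<t$, except with probability $te^{-cN}$. On this event, induction gives $s_u\le\beta s^*$ for $u\le t$, and $s_t\le C\sum_{u<t}\beta^{t-u}\xi_u$. Finally, $\|P_{t,i}-P_{t,j}\|\le Cs_t$. □

*Proof of Theorem 6(b).* The generating function of the number of parents satisfies $(1-r)x+rx^2\le x/(b-rx)$ on $[0,1]$. Iterating gives $\mathbf Ex^{Z_D}\le x/(b^D-(b^D-1)x)$. Dividing by $x$ and integrating gives $\mathbf E[1/Z_D]\le D\ln b/(b^D-1)$. Since $b\lambda^2>1$, we can fix an even $D$ with $\mathbf E[1/Z_D]\le\Lambda^2/16$, where $\Lambda=\lambda^D$.

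The founders have a uniform trait $\pm1$. At the end of the $s$-th block of $D$ generations, each individual averages the traits at the leaves of its unfolded ancestry. It rounds the result randomly, without bias, to an adjacent multiple of $g_s$, the largest power of two not exceeding $(\Lambda/2)^s$. We run $T=\lceil\frac12\log_2N\rceil$ blocks and reduce the number of types at the end.

Let $a_s$ be the vector of lab means and let $\delta_s=\|a_s-(\pi a_s)\mathbf 1\|_\pi$. Let $V_s\ge\delta_s^2$ be the variance of the trait in the whole population, with the labs weighted by $\pi$. Before rounding, an ideal individual of lab $i$ has mean $(M^Da_s)_i$. Its mean squared distance from $\pi a_s$, averaged over $i\sim\pi$, is at most $\delta_s^2+\mathbf E[1/Z_D]V_s$. By Lemma 7 with $n\le2$, passing to real individuals changes these second moments, and the mixed moments about the ideal means, by $O(V_s/N)$. So $a_{s+1}=M^Da_s+e_s$, where, given the past and for large $N$,

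$$\mathbf E\|e_s\|_\pi^2\le C(V_s+g_{s+1}^2)/N,\qquad\mathbf EV_{s+1}\le\delta_s^2+\Lambda^2V_s/8+g_{s+1}^2.$$

Condition on the founders and put $\omega=\max_{s\le T}\Lambda^{-s}(\mathbf E\delta_s^2)^{1/2}$. Induction gives $\mathbf EV_s\le2\Lambda^{2s}(4^{-s}+\omega^2/\Lambda^2)$. Therefore

$$\zeta:=\sum_{s<T}\Lambda^{-s-1}(\mathbf E\|e_s\|_\pi^2)^{1/2}\le C_0(1+T\omega)/\sqrt N$$

for a constant $C_0\ge1$. Since $M^D$ contracts centered vectors by $\Lambda$, we also have $\omega\le\delta_0+\zeta$.

Let $u$ be a unit eigenvector of $M^D$ in $L^2(\pi)$ with eigenvalue $\Lambda$, and let $K=20C_0$. By the central limit theorem, the founders satisfy $|\langle u,a_0\rangle_\pi|\ge K/\sqrt N$ and $\delta_0\le2K/\sqrt N$ with probability bounded away from zero. For such founders and large $N$, the inequalities above give $\omega=O(N^{-1/2})$, $\zeta\le K/(10\sqrt N)$, and $\mathbf EV_s\le Cg_s^2$ for all $s\le T$. Now

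$$\Lambda^{-T}\langle u,a_T\rangle_\pi=\langle u,a_0\rangle_\pi+\sum_{s<T}\Lambda^{-s-1}\langle u,e_s\rangle_\pi.$$

By Markov's inequality, with conditional probability at least $1/2$ we have both $\delta_T\ge K\Lambda^T/(2\sqrt N)\ge g_T$ and $V_T\le Cg_T^2$.

In units of $g_T$, two labs then have integer traits whose means differ by at least 1 and whose second moments about the overall mean are bounded. For large constant $R$, values further than $R$ from that mean contribute at most $C/R\le1/2$ to the difference. So the frequencies of one of the remaining values differ by at least a constant.

To reduce the number of types, let $A\in[N^{2/3},2N^{2/3}]$ be a power of two. Store the trait of block $s$ only modulo $Ag_s$. During the next block, store the number of leaves and the running average modulo $Ag_s$. With probability $1-o(1)$ we have $V_s\le N^{1/4}g_s^2$ for all $s\le T$. Then all traits of block $s$ are within $CN^{5/8}g_s<Ag_s/2$ of each other. In that case the difference of two parental values is determined by their residues, and hence so is the residue of their weighted average. Since $g_{s+1}$ divides $g_s$, rounding and reducing modulo $Ag_{s+1}$ are also well defined. This rule has at most $4^DA$ types per generation, and on this event it keeps distinct final traits distinct.

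Finally, let the feature vector be the type, give every type label 0, and let $h$ be an independent fair bit on each final type. The expected difference between the empirical errors of $h$ in two labs is at least half the largest difference between their type frequencies. So some fixed $h$ has a constant expected empirical gap. Empirical errors differ from $err_i(h)$ by $O(N^{-1/2})$ in expectation. □
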